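# A Short Proof That Feature Interactions Make Minimal Explanations $\Sigma_2^P$-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficient explanation is a set of features whose values alone determine a model's prediction. Refaeli, Elboher, Katz and Bassan recently presented the theorem that finding a smallest such set is $\Sigma_2^P$-hard for neural additive models (NAMs) with interactions of some constant order. Their argument imports a constant-width variant of Shortest Implicant Core and a purification theorem for DNF formulas. We give a half-page proof that needs neither. It is a single reduction from the canonical $\Sigma_2^P$-complete problem, $\exists\forall$-3DNF, and it produces a NAM of order three. One standard identity then lowers the order to two, which is optimal on Boolean domains unless $\mathrm P=\mathrm{NP}$. A concavity argument extends the result to continuous domains.

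## 1 Introduction

One way to explain a prediction with a formal guarantee is to exhibit a few features that force it. The cost of finding a smallest such set depends on the architecture. For general neural networks the problem is $\Sigma_2^P$-hard [2]. For NAMs [3], which are sums of univariate networks, polynomially many verification queries suffice [4].

Refaeli et al. [1] study the models in between, in which each component reads at most $k$ features. Their main theorem [1, Theorem 1] states that $\Sigma_2^P$-hardness holds for some fixed, unspecified $k$. The argument has four stages. It starts from the hardness of Shortest Implicant Core [5], restricts that problem to constant width, purifies the formula so that a distinguished term mentions every variable, and translates the result into a NAM. The first three stages are imported. The difficulty they must handle is that an explanation may fix *any* feature, including one meant to be universally quantified.

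**Our contributions.** We observe that an additive model can remove this difficulty with one pairwise penalty per existential variable. The penalties force an explanation to spend its whole budget on existential features.

- **A direct proof.** We prove the theorem with $k=3$, in the Boolean setting used in [1]. The only result we import is the $\Sigma_2^P$-completeness of $\exists\forall$-3DNF. The encoding of assignments by pairs is known, and we follow Liberatore [8] in using it.
- **The optimal order.** A few more lines give $k=2$, the order used in the main experiments of [1].
- **Continuous inputs.** We prove the same bound for ReLU components on $[0,1]^n$ and on $\mathbb R^n$.

The main text gives the statements and ideas. The complete proofs are in Appendices A and B.

## 2 Preliminaries

**Notation.** A score function $F:\mathcal D\to\mathbb R$ on a domain $\mathcal D\subseteq\mathbb R^n$ defines the classifier $h_F(z):=\mathbb I[F(z)\ge0]$. We write $[n]:=\{1,\dots,n\}$ and $\mathrm{ReLU}(t):=\max(t,0)$, and denote the all-ones vector by $\mathbf 1$. Vectors are compared coordinatewise.

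### 2.1 Any-Order NAMs and Their Explanations

The following definitions are those of [1].

**Definition (Any-Order NAM).** An *Any-Order NAM* is a score function
$$F(z)=\beta+\sum_{T\in\mathcal H}f_T(z_T),$$
where $\mathcal H$ is a family of nonempty subsets of $[n]$, and the component $f_T$ is a network that reads only the features in $T$. Its *order* is the largest size of a set in $\mathcal H$.

Summands that read the same features are merged into one component. A model of order below $k$ can be given order exactly $k$ by adding a zero component on $k$ new features. Hence it suffices to bound the order from above.

**Definition (Sufficient Explanation).** Fix $x\in\mathcal D$, $p\in[1,\infty]$ and $\epsilon>0$. A *completion* of $S\subseteq[n]$ is a point $z\in\mathcal D$ with $z_S=x_S$ and $\|z-x\|_p\le\epsilon$. The set $S$ is *sufficient* if $h_F(z)=h_F(x)$ for every completion $z$.

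### 2.2 Quantified Boolean Formulas

A *3-DNF* is a disjunction of terms, each a conjunction of at most three literals.

**Fact (Stockmeyer [6], Wrathall [7]).** *Given a 3-DNF $\varphi$, deciding whether*
$$\exists u\in\{0,1\}^r\ \ \forall v\in\{0,1\}^s:\ \varphi(u,v)$$
*is $\Sigma_2^P$-complete under polynomial-time many-one reductions.*

## 3 Hardness of Computing Minimal Explanations for Third-Order NAMs

We consider the decision problem posed in [1].

> **Minimum Sufficient Explanation for $k$-Order NAMs (MSE-$k$-NAM).**
> The input is a NAM $F$ of order $k$, a point $x\in\mathcal D$, parameters $p$ and $\epsilon$, and a budget $B\in\mathbb N$. Is there a sufficient set $S$ with $|S|\le B$?

**Theorem 1.** *MSE-$3$-NAM is $\Sigma_2^P$-hard, even for $\mathcal D=\{0,1\}^n$, $p=\infty$, $\epsilon=1$ and ReLU components.*

This is [1, Theorem 1] with an explicit constant. The reduction gives each of the $r$ existential variables two features, one for each of its literals. The score counts the satisfied terms and subtracts a large penalty whenever both features of a pair are zero. To explain the all-ones input, one must therefore fix a feature in every pair. With a budget of $r$ nothing else can be fixed, so the explanation is a truth assignment to the existential variables. Appendix A gives the proof.

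## 4 Hardness for Pairwise Interactions and Continuous Domains

When $h_F(x)=1$, sufficiency depends only on the minimum of the score over the completions. A product of three bits is the minimum of a quadratic polynomial over one extra bit [9–11]. The budget is already exhausted, so these extra bits cannot be fixed, and the reduction survives.

**Theorem 2.** *For every fixed $k\ge2$, MSE-$k$-NAM with ReLU components, $\mathcal D=\{0,1\}^n$, $p=\infty$ and $\epsilon=1$ is $\Sigma_2^P$-complete.*

In this setting a first-order NAM is a linear classifier, for which the problem is solvable in polynomial time [2, Proposition 6]. Thus two is the least hard order unless $\mathrm P=\mathrm{NP}$.

For continuous inputs, we extend each pairwise component to a concave function. The minimum over a face of the cube is then attained at a Boolean point.

**Theorem 3.** *MSE-$2$-NAM with ReLU components and $p=\infty$ is $\Sigma_2^P$-hard*

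*(i) on $\mathcal D=[0,1]^n$ with $\epsilon=1$, and*

*(ii) on $\mathcal D=\mathbb R^n$ with any fixed rational $\epsilon>0$.*

On $\{0,1\}^n$ and $[0,1]^n$, hardness also holds for every other $p$. Take $\epsilon=n$, so that the ball again contains the whole domain.

## 5 Related Work

**Hardness of sufficient explanations.** Barceló et al. [2] established hardness for general networks. Audemard et al. [12] considered random forests, reducing from the smallest unsatisfiable subset problem [8]. Bassan et al. [13] report a gap in that reduction and give one from Umans's Shortest Implicant Core [5]. They also obtain hardness for ensembles of constant-size models. A weighted vote of such models is additive of constant order, so this is the closest statement preceding [1].

Our proof also avoids a problem in [1, Appendix E]. The starting problem there requires that all terms have width at most a constant $d$, and that one term $t^\star$ mention every variable. Read literally, such a formula has at most $d$ variables, and the problem is easy. If $t^\star$ is exempt from the width bound, then the component built for it has unbounded order. That argument therefore needs a further step, although its conclusion is correct.

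**Encoding assignments by subsets.** Doubling the existential variables is a classical device. The closest argument we know is Liberatore's [8, Theorem 3 of the arXiv version]. It forces one choice per pair through the budget and then sets the unchosen variable to false by monotonicity. We use both ideas. His construction needs five families of clauses, including replicated variables and a padding block. Here their roles are played by the formula itself, one penalty sum and one dummy term. Li [14, Lemma S4] reduces $\exists\forall$-DNF to a related implicant problem, whose definition already forbids selecting universal variables.

**Interdiction.** A sufficient set must block every perturbation that changes the label. Our problem is thus related to clique interdiction, shown $\Sigma_2^P$-complete by Rutenburg [15], and to the framework of Grüne and Wulf [16]. One could also reach order two from clique interdiction through the usual quadratic encoding of cliques. That route leaves the work inside the cited theorem, which [16] derives from a restricted interdiction problem by replicating each element that must not be selected. Our reduction needs no intermediate problem and no replication.

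## 6 Conclusion

The hardness of minimal explanations for constant-order NAMs follows from one reduction with two short verification steps. Pairwise interactions already suffice, on both Boolean and continuous domains. Unless the polynomial hierarchy collapses, an exact algorithm that runs in polynomial time with an NP oracle therefore needs a further assumption even at order two, such as the sparsity condition studied in [1].

# Appendix

## A Proof of Theorem 1

Let $\exists u\,\forall v\,\varphi$ be an instance of $\exists\forall$-3DNF, with $r\ge1$ existential variables and terms $t_1,\dots,t_m$. We may assume that $t_1=u_1\wedge\neg u_1$, since adding a contradictory term does not change the value of $\varphi$.

**Construction.** The features are $a,b\in\{0,1\}^r$ and $v\in\{0,1\}^s$. Let $g_j$ be the product of the literals of $t_j$ after the substitution
$$u_i\mapsto a_i,\qquad \neg u_i\mapsto b_i,\qquad v_l\mapsto v_l,\qquad \neg v_l\mapsto 1-v_l .$$
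Set
$$F(a,b,v):=-\frac12+\sum_{j=1}^m g_j(a,b,v)-m\sum_{i=1}^r(1-a_i)(1-b_i),\qquad x:=\mathbf 1,\qquad B:=r.$$

Each summand reads at most three features, and a product of bits $y_1\cdots y_d$ equals $\mathrm{ReLU}(y_1+\dots+y_d-d+1)$. So $F$ is a ReLU NAM of order at most three, computable in polynomial time. At $x$ the penalty vanishes and $g_1=a_1b_1=1$, so $F(x)>0$. Hence a set is sufficient exactly when $F\ge0$ on all its completions.

**Step 1: A sufficient set within the budget is an assignment.** Suppose that $S$ contains neither $a_i$ nor $b_i$. Changing these two features of $x$ to zero gives a completion with $F\le-\frac12+m-m<0$. Thus a sufficient set meets each of the $r$ disjoint pairs $\{a_i,b_i\}$. If its size is at most $r$, it must equal
$$S_u:=\{a_i:u_i=1\}\cup\{b_i:u_i=0\}$$
for some $u\in\{0,1\}^r$.

**Step 2: $S_u$ is sufficient if and only if $\forall v\,\varphi(u,v)$.** The completions of $S_u$ are the points $(a,b,v)$ with $a\ge u$ and $b\ge\mathbf 1-u$. The penalty vanishes on all of them, and every $g_j$ is nondecreasing in $a$ and $b$. For each $v$, the least score of a completion is therefore
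$$F(u,\mathbf 1-u,v)=-\frac12+\#\{j:\ t_j(u,v)\text{ is true}\}.$$
This is nonnegative exactly when $\varphi(u,v)$ holds.

Since $|S_u|=r$, the two steps show that a sufficient set of size at most $B$ exists if and only if $\exists u\,\forall v\,\varphi(u,v)$. $\square$

## B Omitted Proofs

**Proof of Theorem 2.** For membership, guess $S$ and check all its Boolean completions universally.

For hardness, start from the instance in Appendix A. Write each $g_j$ as a product $y_1y_2y_3$, repeating a factor if necessary. Introduce a new Boolean feature $w_j$ and set
$$q_j:=y_1y_2+(1-w_j)(1+y_3-y_1-y_2).$$
This is the standard quadratization [9–11], applied to the last summand of $y_1y_2y_3=y_1y_2-y_1y_2(1-y_3)$. To check it, note that $q_j=y_1y_2$ at $w_j=1$. At $w_j=0$, it is nonnegative if $y_1y_2=0$, and it equals $y_3$ if $y_1y_2=1$. Hence $\min_{w_j}q_j=g_j$.

Let $Q$ be obtained from $F$ by replacing each $g_j$ with $q_j$. Then $Q$ is a quadratic polynomial, and so a ReLU NAM of order at most two on the Boolean cube. It satisfies
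$$\min_{w\in\{0,1\}^m}Q(a,b,v,w)=F(a,b,v).\tag{1}$$
Keep the all-ones input and the budget $r$. By (1), $Q(\mathbf 1)\ge F(\mathbf 1)>0$.

Step 1 applies to $Q$, because the completion used there has $w=\mathbf 1$, and hence $q_j\le1$ for all $j$. So the only candidates are again the sets $S_u$. These leave $w$ free, so by (1) the set $S_u$ is sufficient for $Q$ exactly when it is sufficient for $F$. Step 2 finishes the proof. $\square$

**Proof of Theorem 3.** (i) Let $z\in\{0,1\}^n$ collect the features of $Q$. Using $z_i^2=z_i$, write
$$Q(z)=\beta+\sum_i c_iz_i+\sum_{i<j}c_{ij}z_iz_j .$$
On $[0,1]^n$, define
$$\widehat Q(z):=\beta+\sum_i c_iz_i+\sum_{c_{ij}>0}c_{ij}\min(z_i,z_j)+\sum_{c_{ij}<0}c_{ij}\,\mathrm{ReLU}(z_i+z_j-1).$$
On this domain $z_i=\mathrm{ReLU}(z_i)$ and $\min(z_i,z_j)=\mathrm{ReLU}(z_i)-\mathrm{ReLU}(z_i-z_j)$. So $\widehat Q$ is a NAM of order at most two whose components have one hidden ReLU layer. It agrees with $Q$ on Boolean points, and it is concave because each summand is.

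For $x=\mathbf 1$, the completions of a set $S$ form the face $\{z\in[0,1]^n:z_S=\mathbf 1_S\}$. This face is the convex hull of the Boolean completions. By concavity, $\widehat Q\ge0$ on the face if and only if $Q\ge0$ on its vertices. Thus $\widehat Q$ and $Q$ have the same sufficient sets.

(ii) The function $\rho(t):=1-\mathrm{ReLU}(t)/\epsilon$ maps $[-\epsilon,\epsilon]$ onto $[0,1]$, and $\rho(0)=1$. Take the score $\widehat Q(\rho(z_1),\dots,\rho(z_n))$, which is again a ReLU NAM of order at most two, and take the input $x=0$. Applied coordinatewise, $\rho$ maps the completions of $S$ onto the face in part (i). The sufficient sets are therefore unchanged. $\square$
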